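\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\val}{\mathrm{val}}
\newcommand{\dom}{\mathrm{Dom}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\epsilon}{\varepsilon}
\newenvironment{cProof}{\begin{proof}[Proof of Claim]}{\end{proof}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}[theorem]

\title{Lower Bounds and Candidate Lists for Constrained\\ $k$-means Clustering of Affine Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

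\begin{document}
\maketitle

\begin{abstract}
A point of $\R^d$ with at most $\Delta$ missing entries, or $\Delta$-point, is an axis-parallel affine subspace. Eiben et al.\ gave an efficient approximation scheme for $k$-means clustering of $\Delta$-points. For complete data such schemes exist in a stronger form, which also handles constraints on the clusters: they produce a short random list of $k$-tuples of centers that is likely to contain a $(1+\epsilon)$-approximate tuple for any prescribed partition. We determine how far this form extends to affine subspaces. Let
$\Lambda=k\Delta\min\{\sqrt{k/\epsilon},1/\epsilon\}+k/\epsilon$.
For $k\ge3$, $\Delta\ge1$ and $\epsilon$ below an absolute constant, we prove unconditionally that lists for $\Delta$-points need size $2^{\Omega(\Lambda)}$ in the worst case. We also show that size $2^{\Oh(\Lambda\log(k/\epsilon))}$ is always enough, which gives efficient approximation schemes for capacitated and balanced clustering of $\Delta$-points. The extension stops at axis-parallel subspaces. For multisets of arbitrary lines in the plane, the list size must grow with the number of lines, and deciding whether a balanced clustering of cost zero exists is W[1]-hard parameterized by $k$.
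\end{abstract}

\section{Introduction}

In $k$-means clustering we split a data set into $k$ clusters and choose a center for each of them, so that the sum of squared distances from the data to their centers is small. Applications often restrict the partition. The clusters may have to be of equal size or respect capacities, and certain objects may have to be kept apart. An object then need not belong to its nearest center, and most arguments about clustering break down.

For points in $\R^d$ there is a general remedy. Ding and Xu~\cite{DX15} and Bhattacharya, Jaiswal, and Kumar~\cite{BJK18} strengthened the approximation scheme of Kumar, Sabharwal, and Sen~\cite{KSS10} so that it outputs a \emph{list} of $k$-tuples of centers. The list is computed without looking at the constraints. For every partition of the input, with probability at least $1/2$, some tuple on the list serves this partition within a factor $1+\epsilon$ of its best centers. We call such a list an \emph{$\epsilon$-list}. Size $2^{\widetilde{\Oh}(k/\epsilon)}$ suffices~\cite{BJK18}, and a constrained problem is solved by trying every tuple.

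Data are also frequently incomplete. Following Gao, Langberg, and Schulman~\cite{GLS08}, a vector with at most $\Delta$ missing entries is viewed as an axis-parallel affine subspace, called a \emph{$\Delta$-point}. Eiben, Fomin, Golovach, Lochet, Panolan, and Simonov~\cite{EFGLPS21} extended the scheme of Kumar et al.\ to $\Delta$-points. They find a $(1+\epsilon)$-approximation for unconstrained $k$-means in time $2^{\Oh(\frac{\Delta^7k^3}{\epsilon}\log\frac{k\Delta}{\epsilon})}n^2d$. They ask how tight this bound is, and whether the result extends to arbitrary affine subspaces.

Their proof does not give a list. At its central step a center may differ from a known one on $\Delta$ unknown coordinates. To avoid trying all $\binom d\Delta$ possibilities, they move points from one cluster to another, which constraints forbid. It is thus unclear whether their theorem can be brought to the strength of its counterpart for complete data, and at what price. We answer both of their questions for this stronger form. Put
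\[
\Lambda=\Lambda(k,\Delta,\epsilon)=k\Delta\cdot\min\Big\{\sqrt{\tfrac k\epsilon},\ \tfrac1\epsilon\Big\}+\frac k\epsilon .
\]
Our main result is the following lower bound, which uses no complexity assumption.

\begin{theorem}\label{th:lower}
There are constants $c,\epsilon_0>0$ such that for all $k\ge3$, $\Delta\ge1$ and $0<\epsilon\le\epsilon_0$, there is a multiset of $\Delta$-points for which every $\epsilon$-list has size at least $2^{c\Lambda}$.
\end{theorem}

So the price of missing entries and the price of accuracy multiply. With three clusters the exponent is already $\Omega(\Delta/\sqrt\epsilon)$, and for $k\ge1/\epsilon$ it is $\Omega(k\Delta/\epsilon)$. The expression $\Lambda$ is the right one, up to a logarithmic factor.

\begin{theorem}\label{th:upper}
For all $k,\Delta\ge1$ and $0<\epsilon\le1/2$, every multiset of $n$ $\Delta$-points in dimension $d$ has an $\epsilon$-list of size $2^{\Oh(\Lambda\log(k/\epsilon))}$. It can be generated in time $f(k,\Delta,\epsilon)\cdot nd\log n$ for some function $f$.
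\end{theorem}

\begin{corollary}\label{cor:eptas}
Consider $k$-means of $\Delta$-points with any constraint on the partition for which a cheapest feasible assignment to $k$ given centers can be found in polynomial time. This problem has a randomized $(1+\epsilon)$-approximation algorithm with running time $f(k,\Delta,\epsilon)\cdot(nd)^{\Oh(1)}$. In particular, this holds for arbitrary upper and lower bounds on the cluster sizes.
\end{corollary}

Neither statement survives when the subspaces may be tilted, even if they are lines. A clustering of $n$ objects is \emph{balanced} if every cluster has exactly $n/k$ objects.

\begin{theorem}\label{th:lines}
Given a multiset of lines in $\R^2$ and an integer $k$, it is W[1]-hard, parameterized by $k$, to decide whether there is a balanced $k$-means clustering of cost zero. Hence, unless $\mathrm{FPT}=\mathrm{W[1]}$, no deterministic algorithm whose running time is $f(k)$ times a polynomial in the input size approximates balanced $k$-means of lines within any finite factor.
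\end{theorem}

We also observe that for fixed $k\ge3$, lists for $n$ lines need size $\Omega(n^{k-2})$ for every $\epsilon$. This holds in the plane, and in high dimension even if every direction vector has just two nonzero entries.

Theorem~\ref{th:lower} limits the algorithms that enumerate centers before looking at the constraint. It is not a running time lower bound for the unconstrained problem, where points may be reassigned.

\subsection{Related Work}

Lee and Schulman~\cite{LS13} gave an approximation scheme for $k$-center of $\Delta$-points. They also showed that, unless $\mathrm P=\mathrm{NP}$, the dependence on neither $k$ nor $\Delta$ can be polynomial. For $k$-means, Cho and Oh~\cite{CO21} improved the running time of Eiben et al.\ to $2^{\Oh(\frac{\Delta^4k}{\epsilon}(\log\frac\Delta\epsilon+k))}nd$, and Braverman, Jiang, Krauthgamer, and Wu~\cite{BJKW21} constructed coresets. All these results concern assignment to the nearest center. We know of no earlier list, or approximation scheme under general constraints, for $\Delta\ge1$.

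The work closest to Theorems~\ref{th:lower} and~\ref{th:upper} is that of Bhattacharya, Jaiswal, and Kumar~\cite{BJK18}. They formulated the list problem for complete data and proved that the size is between $2^{\widetilde\Omega(k/\sqrt\epsilon)}$ and $2^{\widetilde{\Oh}(k/\epsilon)}$. The term $k/\epsilon$ of $\Lambda$ does not involve missing entries. We include its short proof for completeness, but our contribution is the term that contains $\Delta$. Conditional running time lower bounds for unconstrained $k$-means of complete data were obtained recently in~\cite{CKSS26,KM26}.

Our algorithm borrows three ideas. Estimating a mean by a short average goes back, in this area, to Inaba, Katoh, and Imai~\cite{IKI94}. Building a list from a constant-factor solution and one round of $D^2$-sampling is due to Bhattacharya, Goyal, Jaiswal, and Kumar~\cite{BGJK20}. Setting aside the largest coordinates of the difference of two centers comes from~\cite{EFGLPS21}.

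For arbitrary lines, Marom and Feldman~\cite{MF19} obtained an approximation scheme for unconstrained $k$-means through a coreset of size $dk^{\Oh(k)}\log n/\epsilon^2$. Theorem~\ref{th:lines} shows that it has no balanced counterpart. In our reduction a vertex is encoded by two complementary loads. This is a standard device for capacitated problems, see for example~\cite{DLSV08}.

\subsection{Overview of the Proofs}

Suppose that the input consists of many copies of a few vectors, which we call anchors, and consider a small cluster that mixes copies of different anchors. Sampling will not find this cluster. For complete data this does not matter, since the mean of the cluster is close to an average of $1/\epsilon$ anchors. With missing entries, the copies of an anchor are no longer alike. By selecting copies with suitable erasures, the cluster can move its mean in many coordinates independently.

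Let the cluster take $r$ copies of each of $h$ anchors, and let every anchor be nonzero on its own block of coordinates. The cluster then controls $hr\Delta$ erasures, and we view each of them as a bit. A center that gets a constant fraction of these bits wrong loses a fraction $\Omega(1/(hr^2))$ of the cost. We therefore maximize $hr$ subject to $hr^2=\Oh(1/\epsilon)$ and $h=\Oh(k)$. The optimum is of order $\min\{\sqrt{k/\epsilon},1/\epsilon\}$, and this proves Theorem~\ref{th:lower} (Section~\ref{sec:lower}).

For Theorem~\ref{th:upper} we show that this example is extremal (Section~\ref{sec:algo}). We take an approximate unconstrained solution as the anchors. In any cluster, the erasures significantly bias the mean in only $\Oh(\Delta\min\{\sqrt{k/\epsilon},1/\epsilon\})$ coordinates. These coordinates are unknown, and they can be anywhere in $[d]$. However, we can compute in advance a set of $\Delta\cdot(k/\epsilon)^{\Oh(1)}$ coordinates outside of which the bias is harmless. This removes the factor $\binom d\Delta$ without moving any point.

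For tilted lines no such small set exists. Two pencils of lines cross in arbitrarily many points, and size constraints can force a center to choose among them. This is the basis of Theorem~\ref{th:lines} (Section~\ref{sec:lines}).

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and denote by $\chi_i$ the $i$-th unit vector. Inputs and clusters are multisets, and sums over them count multiplicities. Running times count arithmetic operations.

\subsection{Incomplete Points and Their Means}

A \emph{$\Delta$-point} is a vector $x\in(\R\cup\{?\})^d$ with at most $\Delta$ entries equal to $?$. Its \emph{domain} is $\dom(x)=\{i: x_i\ne{?}\}$. For $g\in\R^d$ and a multiset $Q$ of $\Delta$-points, let
\[
\dist(x,g)^2=\sum_{i\in\dom(x)}(x_i-g_i)^2,\qquad f_2(Q,g)=\sum_{x\in Q}\dist(x,g)^2,\qquad f_2(Q)=\min_g f_2(Q,g).
\]
Let $Q[i]$ consist of the points of $Q$ whose domain contains $i$. The \emph{mean} of $Q$ is the vector $\mu$ such that $\mu_i$ is the average of $x_i$ over $Q[i]$, and $\mu_i=0$ if $Q[i]$ is empty. The following identity is also used in~\cite{EFGLPS21}.

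\begin{lemma}\label{lem:mean}
If $\mu$ is the mean of $Q$, then $f_2(Q,g)=f_2(Q)+\sum_{i}|Q[i]|\,(g_i-\mu_i)^2$ for all $g\in\R^d$.
\end{lemma}

\begin{proof}
Expand $(x_i-g_i)^2=((x_i-\mu_i)+(\mu_i-g_i))^2$ and sum over $x\in Q[i]$. The mixed terms cancel. Summing over $i$ gives the identity with $f_2(Q,\mu)$ in place of $f_2(Q)$, and shows that these two are equal.
\end{proof}

\subsection{Lists of Centers}

The \emph{value} of a partition $\cQ=(Q_1,\dots,Q_k)$ of the input $P$ is $\val(\cQ)=\sum_j f_2(Q_j)$. Unconstrained $k$-means asks for a partition of minimum value.

\begin{definition}[\textbf{$\epsilon$-list}]
A tuple $(g_1,\dots,g_k)$ of points of $\R^d$ \emph{fits} $\cQ$ if $\sum_jf_2(Q_j,g_{\pi(j)})\le(1+\epsilon)\val(\cQ)$ for some permutation $\pi$ of $[k]$. An \emph{$\epsilon$-list} for $P$ is a random set of $k$-tuples such that every partition of $P$ into $k$ clusters is, with probability at least $1/2$, fitted by a tuple of the set. Its \emph{size} is the largest number of tuples that the set can have.
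\end{definition}

The same definitions apply to lines, with $\dist$ the Euclidean distance from a point to a line.

\begin{observation}\label{obs:yao}
Suppose that for some random partition of $P$, each fixed tuple fits it with probability at most $p$. Then every $\epsilon$-list for $P$ has size at least $1/(2p)$.
\end{observation}

\begin{proof}
Draw the partition and a list of size $L$ independently. The probability that the list contains a fitting tuple is at least $1/2$ by definition, and at most $Lp$ by the union bound.
\end{proof}

\section{Hiding Bits in the Missing Entries}\label{sec:lower}

In this section we prove Theorem~\ref{th:lower}. We first turn any way of storing bits in the means of clusters into a lower bound, and then give two such ways.

\subsection{From Gadgets to Lower Bounds}

\begin{definition}[\textbf{Gadget}]
A \emph{$(q,h,w,\nu,\gamma)$-gadget} consists of a multiset $X$ of $\Delta$-points, a function $\dec\colon\R^d\to\{0,1\}^w$, and, for every choice of $z^1,\dots,z^h\in\{0,1\}^w$, a partition of $X$ into $q\ge h$ nonempty clusters $Q_1,\dots,Q_q$ such that
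\begin{itemize}
\item the partition has value at most $\nu hw$; and
\item for all $s\in[h]$ and $g\in\R^d$, the difference $f_2(Q_s,g)-f_2(Q_s)$ is at least $\gamma$ times the Hamming distance between $\dec(g)$ and $z^s$.
\end{itemize}
The clusters $Q_1,\dots,Q_h$ are called \emph{probes}.
\end{definition}

\begin{lemma}\label{lem:gadget}
Let $0<\epsilon\le1$. Suppose that there is a $(q,h,w,\nu,\gamma)$-gadget with $q\le k$, $\gamma>0$, $\epsilon\nu\le\gamma/4$ and $\ln q\le w/16$. Then there is a multiset of $\Delta$-points for which every $\epsilon$-list has size at least $\frac12\exp(\lfloor k/q\rfloor hw/16)$.
\end{lemma}

\begin{proof}
Let $G=\lfloor k/q\rfloor$ and $B=Ghw$, and choose $M>0$ with $M^2>8\nu B$. Take $G$ copies of the gadget and $k-Gq$ further single points, all of whose entries are zero. Add one coordinate, the \emph{tag}, which is never missing. The points of one copy have the same tag, and the tags of the different copies and single points are distinct multiples of $M$. Choose all the $B$ bits independently and uniformly. Partition each copy according to its bits, and let every single point be a cluster. This gives a random partition $\cQ$ into $k$ nonempty clusters with $\val(\cQ)\le\nu B$.

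Fix a tuple of centers. If a permutation $\pi$ shows that the tuple fits $\cQ$, the resulting cost is at most $2\nu B<M^2/4$. Hence the tag of each cluster differs by less than $M/2$ from the tag of its center. As $\pi$ is a bijection, exactly $q$ centers have their tag this close to that of a given copy, and the clusters of the copy are matched to them. These $q$ centers are determined by the tuple. So only $q^{Gh}\le\exp(B/16)$ assignments of centers to the probes need to be considered.

Fix one of these assignments. Applying $\dec$ to the assigned centers, without their tags, gives a fixed string of $B$ bits. If the assignment is part of a fit, this string differs from the random bits in at most $\epsilon\nu B/\gamma\le B/4$ positions. By Hoeffding's inequality, this has probability at most $\exp(-B/8)$. Thus the tuple fits $\cQ$ with probability at most $\exp(-B/16)$, and Observation~\ref{obs:yao} applies.
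\end{proof}

\subsection{Two Gadgets}

\begin{lemma}\label{lem:erasure}
For all integers $h,r,\Delta\ge1$ there is a $\big(2h+1,\ h,\ hr\Delta,\ r,\ \frac1{64hr}\big)$-gadget.
\end{lemma}

\begin{proof}
The coordinates are the triples $(j,t,\ell)\in[h]\times[r]\times[\Delta]$. Let $a_0$ be the zero vector. For $j\in[h]$, let $a_j$ be $1$ on the coordinates with first index $j$, and $0$ elsewhere. For $t\in[r]$ and $S\subseteq[\Delta]$, obtain the $\Delta$-point $x_{j,t,S}$ from $a_j$ by erasing the coordinates $(j,t,\ell)$ with $\ell\in S$. The multiset $X$ has $h+1$ copies of every $x_{j,t,S}$, and $h^2r+1$ copies of $a_0$.

Index the bits of a string $z\in\{0,1\}^{hr\Delta}$ by the coordinates. The probe with string $z$ takes $hr$ copies of $a_0$ and, for every pair $(j,t)$, one copy of $x_{j,t,S}$ with $S=\{\ell:z_{(j,t,\ell)}=1\}$. There are enough copies for all $h$ probes. For each $j\in\{0,\dots,h\}$, the unused points that come from $a_j$ form one more cluster. These $h+1$ clusters are nonempty and have cost zero.

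A probe has $N=2hr$ points. Consider a coordinate $i$. If $z_i=0$, the probe has $N$ entries in this coordinate, of which $r$ are ones. If $z_i=1$, it has $N-1$ entries, of which $r-1$ are ones. All other entries are zeros. So with the origin as its center, the probe pays at most $r$ per coordinate, which gives $\nu=r$. The two possible values of its mean in coordinate $i$ differ by
\[
\frac rN-\frac{r-1}{N-1}=\frac{N-r}{N(N-1)}\ge\frac1{2N}.
\]
Let $\dec(g)_i$ be the bit whose value of the mean is nearer to $g_i$, with ties broken in favor of $0$. If $\dec(g)_i\ne z_i$, then $g_i$ is at distance at least $1/(4N)$ from the mean. By Lemma~\ref{lem:mean}, the coordinate then adds at least $(N-1)/(16N^2)\ge1/(32N)$ to the cost.
\end{proof}

The second gadget has no missing entries.

\begin{lemma}\label{lem:signs}
For every integer $w\ge1$ there is a $(2,1,w,2,1/w)$-gadget.
\end{lemma}

\begin{proof}
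Let $X=\{\pm\chi_i:i\in[w]\}$. The probe with string $z$ is $\{(-1)^{z_i}\chi_i:i\in[w]\}$, and the second cluster is the rest of $X$. Placing both centers at the origin costs $2w$. The mean of the probe has entries $(-1)^{z_i}/w$. Let $\dec(g)_i=1$ exactly when $g_i<0$. By Lemma~\ref{lem:mean}, every wrong bit adds at least $w\cdot w^{-2}$ to the cost.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Let $\epsilon_0=10^{-8}$ and $u=1/(256\epsilon)$. Use Lemma~\ref{lem:erasure} with
\[
h=\min\{\lfloor(k-1)/2\rfloor,\lfloor u\rfloor\},\qquad r=\big\lfloor\sqrt{u/h}\big\rfloor .
\]
Both numbers are positive, and $2h+1\le k$. The condition $\epsilon\nu\le\gamma/4$ of Lemma~\ref{lem:gadget} reads $hr^2\le u$, so it holds. We have $hr\ge\frac12\sqrt{uh}\ge100$, and therefore $\ln(2h+1)\le hr/16\le hr\Delta/16$. Since $h\ge\min\{k/4,u/2\}$, we also have $hr=\Omega(\min\{\sqrt{k/\epsilon},1/\epsilon\})$. Finally, $\lfloor k/(2h+1)\rfloor\, h\ge k/6$. Lemma~\ref{lem:gadget} now gives an instance whose lists have size at least
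\[
\tfrac12\exp(k\,hr\Delta/96)=2^{\Omega(k\Delta\min\{\sqrt{k/\epsilon},\,1/\epsilon\})}.
\]

The gadget of Lemma~\ref{lem:signs} with $w=\lfloor1/(8\epsilon)\rfloor$ satisfies the conditions of Lemma~\ref{lem:gadget} as well. It gives an instance whose lists have size $2^{\Omega(k/\epsilon)}$. One of the two terms of $\Lambda$ is at least $\Lambda/2$, and we take the corresponding instance.
\end{proof}

\section{The Algorithm}\label{sec:algo}

We turn to Theorem~\ref{th:upper}. Throughout this section, let
\[
m=\lceil828/\epsilon\rceil,\qquad \theta=\big\lceil\min\{m,\sqrt{km}\}\big\rceil,\qquad \kappa=3\Delta\theta,\qquad \tau=\frac1{km\kappa}.
\]

\subsection{The Candidates}

We start from centers $a_1,\dots,a_k\in\R^d$, the \emph{anchors}, that form a $2$-approximation for unconstrained $k$-means of $P$. For $x\in P$, let $a(x)$ be a nearest anchor. The \emph{residual} $e(x)\in\R^d$ equals $x-a(x)$ on $\dom(x)$ and is zero elsewhere. For $Q\subseteq P$, let
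\[
R_{Q,i}=\sum_{x\in Q}e(x)_i^2,\qquad R_Q=\sum_iR_{Q,i},\qquad R=R_P .
\]
Every partition $\cQ$ of $P$ into $k$ clusters satisfies
\begin{equation}\label{eq:R}
R\le2\,\val(\cQ).
\end{equation}
A candidate center is assembled from a base, a shift and a patch.

\paragraph{Bases.} A \emph{base} is an average of $m$ anchors, with repetitions allowed.

\paragraph{Shifts.} If $R>0$, draw $4km^2$ points of $P$ independently, choosing $x$ with probability $\|e(x)\|^2/R$. A \emph{shift} is the zero vector or a vector $\frac1m\sum_{l=1}^m\lambda_le(x_l)$, where each $x_l$ is a drawn point and each $\lambda_l$ is a multiple of $1/m$ in $[0,m]$. If $R=0$, the only shift is zero.

\paragraph{Patches.} For a coordinate $i$, let $A_i$ consist of the values $a_{1i},\dots,a_{ki}$ and of the points that cut each gap between two consecutive values into $m$ equal parts. Then $|A_i|\le km$.

Next, sort the numbers $|e(x)_i|$, $x\in P$, in increasing order and form the partial sums of their squares. Put a number into $Y_i$ if adding its square makes the partial sum reach or pass a new positive multiple of $\tau R$. If $R=0$, let $Y_i=\emptyset$. We have $\sum_i|Y_i|\le1/\tau$. Moreover, if the squares of the sorted numbers lying in some interval add up to more than $\tau R$, then $Y_i$ meets this interval. Let
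\[
V_i=\{\alpha+\beta:\ \alpha\in A_i,\text{ and }\beta=0\text{ or }\beta=ty/m\text{ for some }y\in Y_i\text{ and integer }|t|\le m^2\}.
\]

Let $J$ consist of the coordinates $i$ with $Y_i\ne\emptyset$ and, for every two anchors, of $4\Delta+m\kappa$ coordinates where these anchors differ most. If $d\le4\Delta+m\kappa$, let $J=[d]$. A \emph{patch} selects at most $\kappa$ coordinates $i\in J$ and a value in $V_i$ for each of them.

\medskip
A \emph{candidate} is obtained by adding a base and a shift, and then overwriting the coordinates of a patch with its values. The list consists of all $k$-tuples of candidates.

\begin{lemma}\label{lem:count}
The number of candidates is at most $(km)^{\Oh(m+\kappa)}$.
\end{lemma}

\begin{proof}
There are at most $k^m$ bases and at most $1+(4km^2(m^2+1))^m$ shifts. We have $|J|\le1/\tau+k^2(4\Delta+m\kappa)$ and $|V_i|\le km(1+(2m^2+1)|Y_i|)$. So the number of pairs $(i,v)$ with $i\in J$ and $v\in V_i$ is at most $\kappa D$ for an integer $D=(km)^{\Oh(1)}$. A patch is a set of at most $\kappa$ such pairs, and there are at most $(3D)^\kappa$ such sets.
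\end{proof}

\subsection{Estimating the Residuals}

Given vectors $v_1,\dots,v_N$, let $\sigma^2=\frac1N\sum_l\|v_l\|^2$. We call $v_l$ \emph{moderate} if it is nonzero and $\sigma/\sqrt m\le\|v_l\|\le\sigma\sqrt m$. The next observation says that only the moderate vectors matter for the average.

\begin{observation}\label{obs:moderate}
The sum of the vectors that are not moderate has norm at most $2N\sigma/\sqrt m$. If the squared norms of the moderate vectors add up to $\rho$, then the average $\bar v$ of all the vectors satisfies $N\|\bar v\|^2\le8N\sigma^2/m+2\rho$.
\end{observation}

\begin{proof}
We may assume $\sigma>0$. The norms of the short vectors add up to at most $N\sigma/\sqrt m$. A long vector satisfies $\|v_l\|\le\|v_l\|^2/(\sigma\sqrt m)$, so the same bound holds for the long ones. By the Cauchy--Schwarz inequality, the sum of the moderate vectors has norm at most $\sqrt{N\rho}$.
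\end{proof}

In Lemmas~\ref{lem:shift}--\ref{lem:base} we fix a nonempty cluster $Q\subseteq P$ with mean $\mu$, and write
\[
N=|Q|,\qquad n_i=|Q[i]|,\qquad \bar e=\frac1N\sum_{x\in Q}e(x),\qquad W_i=\frac1N\sum_{x\in Q[i]}(a(x)_i-\mu_i)^2,\qquad W=\sum_iW_i .
\]
Since $a(x)_i-\mu_i=(x_i-\mu_i)-e(x)_i$ for $x\in Q[i]$, we have
\begin{equation}\label{eq:W}
NW\le2f_2(Q)+2R_Q .
\end{equation}
If $n_i>0$, let $\alpha_i$ and $\beta_i$ be the averages of $a(x)_i$ and of $e(x)_i$ over $Q[i]$. Then $\mu_i=\alpha_i+\beta_i$ and $\bar e_i=(n_i/N)\beta_i$.

\begin{lemma}\label{lem:shift}
If $v$ is a shift nearest to $\bar e$, then $\E\big[N\|v-\bar e\|^2\big]\le19R_Q/m+2R/(km)$.
\end{lemma}

\begin{proof}
Apply Observation~\ref{obs:moderate} to the residuals of $Q$, so that $N\sigma^2=R_Q$. If $\rho\le R/(km)$, the zero shift already satisfies the bound.

Otherwise, each draw is a point of $Q$ with a moderate residual with probability greater than $1/(km)$. Call such a draw a \emph{hit}. The number of hits is binomial with mean at least $4m$. By Chebyshev's inequality, it is less than $m$ with probability at most $1/m$. In this event we use the zero shift, for which $N\|\bar e\|^2\le R_Q$. This contributes at most $R_Q/m$ to the expectation.

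Now condition on the positions of the hits, and assume that there are at least $m$ of them. The first $m$ hits $x_1,\dots,x_m$ are independent, and each equals a given moderate $x$ with probability $\|e(x)\|^2/\rho$. Let $\lambda_l=\rho/(N\|e(x_l)\|^2)$. As $\rho/N\le\sigma^2$, we have $\lambda_l\le m$. The expectation of $\lambda_le(x_l)$ is the sum of the moderate residuals divided by $N$, and $\E\|\lambda_le(x_l)\|^2\le\rho/N\le\sigma^2$. So the average of these $m$ vectors has variance at most $\sigma^2/m$, and its expectation is within $2\sigma/\sqrt m$ of $\bar e$. Rounding each $\lambda_l$ down to a multiple of $1/m$ turns the average into a shift, and moves it by at most $\sigma/\sqrt m$. The expected squared distance from this shift to $\bar e$ is at most $3(1+4+1)\sigma^2/m=18\sigma^2/m$.
\end{proof}

The next lemma shows that any single coordinate of the mean can be guessed from a small set.

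\begin{lemma}\label{lem:patch}
For every coordinate $i$ with $n_i>0$, there is $v\in V_i$ such that
\[
n_i(v-\mu_i)^2\le2NW_i/m+16R_{Q,i}/m+4\tau R .
\]
\end{lemma}

\begin{proof}
We approximate $\alpha_i$ and $\beta_i$ separately. If $\alpha_i$ is one of the values $a_{ji}$, let $\alpha=\alpha_i$. Otherwise $\alpha_i=(1-t)a'+ta''$, where $a'<a''$ are consecutive values and $0<t<1$. Every $x$ satisfies $(a(x)_i-a')(a(x)_i-a'')\ge0$. Averaging this over $Q[i]$ gives
\[
t(1-t)(a''-a')^2\le\frac1{n_i}\sum_{x\in Q[i]}(a(x)_i-\alpha_i)^2\le\frac{NW_i}{n_i}.
\]
Rounding $t$ to the nearest multiple of $1/m$ changes it by at most $\min\{1/(2m),t,1-t\}$. The square of this change is at most $t(1-t)/m$. So in both cases some $\alpha\in A_i$ satisfies $n_i(\alpha-\alpha_i)^2\le NW_i/m$.

Apply Observation~\ref{obs:moderate} to the $n_i$ numbers $e(x)_i$, $x\in Q[i]$, so that $n_i\sigma^2=R_{Q,i}$. If $\rho\le\tau R$, take $\beta=0$. Then $n_i(\beta-\beta_i)^2\le8R_{Q,i}/m+2\tau R$. If $\rho>\tau R$, then $Y_i$ contains some $y\in[\sigma/\sqrt m,\sigma\sqrt m]$. Let $\beta$ be $\beta_i$ rounded towards zero to a multiple of $y/m$. As $|\beta_i|\le\sigma\le y\sqrt m$, the multiplier has absolute value at most $m^2$. Also $n_i(\beta-\beta_i)^2\le n_i\sigma^2/m=R_{Q,i}/m$. In both cases $v=\alpha+\beta$ belongs to $V_i$ and satisfies the bound.
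\end{proof}

\subsection{Coordinates Biased by Erasures}

The following lemma is the converse of the construction in Lemma~\ref{lem:erasure}, and it is the main step of the analysis.

\begin{lemma}\label{lem:base}
There are a base $b$ and a set $K$ of at most $\kappa$ coordinates such that
\[
\sum_{i\notin K\cap J}n_i(b_i+\bar e_i-\mu_i)^2\le\frac{36NW}m+\frac{2R}{km}.
\]
\end{lemma}

\begin{proof}
Let $p_j$ be the fraction of the points $x\in Q$ whose anchor $a(x)$ is the $j$-th one. Below, $j$ ranges over the indices with $p_j>0$. Let $\eta_{ji}$ be the fraction of these points that miss coordinate $i$. Then
\[
\sum_i\eta_{ji}\le\Delta\qquad\text{and}\qquad W_i=\sum_jp_j(1-\eta_{ji})(a_{ji}-\mu_i)^2 .
\]
In particular, for every $j$, at most $2\Delta$ coordinates have $\eta_{ji}>1/2$. Define $u_j\in\R^d$ by $u_{ji}=a_{ji}-\mu_i$ if $\eta_{ji}\le1/2$, and $u_{ji}=0$ otherwise. Then $\sum_jp_j\|u_j\|^2\le2W$. Let $\bar u=\sum_jp_ju_j$.

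Draw $j_1,\dots,j_m$ independently from the distribution $p$. Each of the two quantities
\begin{equation}\label{eq:choice}
m\Big\|\frac1m\sum_lu_{j_l}-\bar u\Big\|^2\qquad\text{and}\qquad\frac1m\sum_l\|u_{j_l}\|^2
\end{equation}
has expectation at most $2W$. So we can fix $j_1,\dots,j_m$ for which both are at most $4W$. Let $b=\frac1m\sum_la_{j_l}$ and $s_i=\sum_jp_j\eta_{ji}^2$, and put
\[
K=\{i:s_i>1/m\}\ \cup\ \{i:\eta_{j_li}>1/2\text{ for some }l\}.
\]

\begin{claim}
$|K|\le\kappa$.
\end{claim}

\begin{cProof}
We have $\sum_is_i\le\sum_jp_j\sum_i\eta_{ji}\le\Delta$, and also
\[
\sum_i\sqrt{s_i}\le\sum_j\sqrt{p_j}\sum_i\eta_{ji}\le\Delta\sqrt k .
\]
Hence the first set has at most $\Delta\min\{m,\sqrt{km}\}\le\Delta\theta$ elements. There are at most $\min\{k,m\}\le\theta$ distinct indices $j_l$, so the second set has at most $2\Delta\theta$ elements.
\end{cProof}

\begin{claim}\label{clm:outside}
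$\sum_{i\notin K}(b_i+\bar e_i-\mu_i)^2\le12W/m$.
\end{claim}

\begin{cProof}
The equality $\sum_{x\in Q[i]}(x_i-\mu_i)=0$ can be written as $\sum_jp_j(1-\eta_{ji})(a_{ji}-\mu_i)+\bar e_i=0$. Therefore
\[
\bar u_i+\bar e_i=\sum_jp_j\zeta_{ji}(a_{ji}-\mu_i),\qquad\text{where }\
\zeta_{ji}=\begin{cases}\eta_{ji}&\text{if }\eta_{ji}\le1/2,\\ \eta_{ji}-1&\text{otherwise.}\end{cases}
\]
In both cases $\zeta_{ji}^2\le2\eta_{ji}^2(1-\eta_{ji})$. The Cauchy--Schwarz inequality gives $(\bar u_i+\bar e_i)^2\le2s_iW_i$, which is at most $2W_i/m$ for $i\notin K$. For $i\notin K$ we also have $b_i-\mu_i=\frac1m\sum_lu_{j_li}$, and so
\[
b_i+\bar e_i-\mu_i=\Big(\frac1m\sum_lu_{j_l}-\bar u\Big)_i+(\bar u_i+\bar e_i).
\]
By the first bound on~\eqref{eq:choice}, the sum of the squares is at most $2\cdot4W/m+2\cdot2W/m$.
\end{cProof}

\begin{claim}\label{clm:light}
Every $i\notin J$ satisfies $n_i(b_i+\bar e_i-\mu_i)^2\le24NW/(m\kappa)+2\tau R$.
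\end{claim}

\begin{cProof}
We may assume $n_i>0$. Consider two indices $j\ne j'$, and the $4\Delta+m\kappa$ coordinates that this pair contributes to $J$. On at least $m\kappa$ of them, both missing fractions are at most $1/2$, so that $a_j-a_{j'}$ agrees with $u_j-u_{j'}$. On each of them the two anchors differ at least as much as on $i$. Hence
\[
(a_{ji}-a_{j'i})^2\le\frac{\|u_j-u_{j'}\|^2}{m\kappa}\le\frac{2\|u_j\|^2+2\|u_{j'}\|^2}{m\kappa},
\]
and this bound is trivial for $j=j'$. By convexity and the second bound on~\eqref{eq:choice},
\[
n_i(b_i-\alpha_i)^2\le\sum_{x\in Q}(b_i-a(x)_i)^2\le N\sum_jp_j\cdot\frac1m\sum_l(a_{j_li}-a_{ji})^2\le\frac{12NW}{m\kappa}.
\]
Since $Y_i$ is empty, $R_{P,i}\le\tau R$. Thus $n_i(\bar e_i-\beta_i)^2\le n_i\beta_i^2\le R_{Q,i}\le\tau R$. The claim follows from $\mu_i=\alpha_i+\beta_i$.
\end{cProof}

To finish, use Claim~\ref{clm:outside} with $n_i\le N$ for the coordinates outside $K$, and Claim~\ref{clm:light} for the at most $\kappa$ coordinates of $K\setminus J$. Recall that $\kappa\tau=1/(km)$.
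\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{proof}
Cho and Oh~\cite{CO21} compute a $2$-approximation for unconstrained $k$-means of $\Delta$-points, with constant probability, in time $nd$ times a function of $k$ and $\Delta$. We repeat their algorithm a constant number of times and keep the best outcome, so that~\eqref{eq:R} holds with probability at least $3/4$. (The algorithm of~\cite{EFGLPS21} would also do, at the price of a quadratic dependence on $n$.) Given the anchors, the residuals, the sample and the sets $Y_i$ and $J$ are found in time $\Oh(nd(k+\log n)+k^2d)$, plus a term that depends only on the parameters and $\log n$. By Lemma~\ref{lem:count}, the list has size
\[
(km)^{\Oh(k(m+\kappa))}=2^{\Oh(\Lambda\log(k/\epsilon))}.
\]
The total time is $f(k,\Delta,\epsilon)\cdot nd\log n$.

Fix a partition $\cQ$ and assume~\eqref{eq:R}. For a nonempty cluster $Q$ of $\cQ$, let $v$ be a shift nearest to $\bar e$, and let $\xi_Q=N\|v-\bar e\|^2$. Take $b$ and $K$ from Lemma~\ref{lem:base}. Obtain a candidate $g$ from $b+v$ by overwriting every coordinate $i\in K\cap J$ that has $n_i>0$ with the value given by Lemma~\ref{lem:patch}. By Lemma~\ref{lem:mean} and~\eqref{eq:W},
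\begin{align*}
f_2(Q,g)-f_2(Q)&\le2\Big(\frac{36NW}m+\frac{2R}{km}\Big)+2\xi_Q+\Big(\frac{2NW}m+\frac{16R_Q}m+\frac{4R}{km}\Big)\\
&\le\frac{148f_2(Q)+164R_Q}m+\frac{8R}{km}+2\xi_Q .
\end{align*}
By Lemma~\ref{lem:shift}, the expectation of $\sum_Q\xi_Q$ is at most $21R/m$. By Markov's inequality, the sum is at most $84R/m$ with probability at least $3/4$. In this case the chosen candidates, together with arbitrary candidates for the empty clusters, exceed $\val(\cQ)$ by at most
\[
\frac{148\,\val(\cQ)+340R}m\le\frac{828\,\val(\cQ)}m\le\epsilon\,\val(\cQ).
\]
The overall probability of success is at least $9/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eptas}]
Compute a cheapest feasible assignment for every tuple on the list, and return the best one. Our list is closed under permuting the entries of a tuple. So with probability at least $1/2$ it contains, in the right order, a tuple that fits an optimal feasible partition. With bounds on the cluster sizes, the assignment is a minimum-cost flow problem.
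\end{proof}

\section{Lines in Arbitrary Directions}\label{sec:lines}

We first show that lines have no short lists.

\begin{observation}\label{obs:pencils}
Let $3\le k\le t$ and $\epsilon>0$. There is a set of $2t$ lines for which every $\epsilon$-list has size at least $\binom t{k-2}/(k(k-1))$. The lines can be taken in $\R^2$, or in $\R^{t+2}$ with all directions of the form $\chi_i-\chi_j$.
\end{observation}

\begin{proof}
Take two points $H_1,H_2$ and $t$ points $p_1,\dots,p_t$, with no three of them collinear. They can be chosen in the plane, or as the unit vectors of $\R^{t+2}$. Join each $p_i$ to $H_1$ and to $H_2$. Choose $k-2$ indices $i$ uniformly at random, and for each of them let the two lines through $p_i$ be a cluster. The remaining lines through $H_1$ and through $H_2$ form two more clusters. The partition has value zero, so a fitting tuple contains all the chosen points $p_i$. A fixed tuple does so for at most $\binom k2$ of the choices. Apply Observation~\ref{obs:yao}.
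\end{proof}

For Theorem~\ref{th:lines} we use many pencils, and let the cluster sizes check the choices of the other centers.

\begin{proof}[Proof of Theorem~\ref{th:lines}]
We reduce from \textsc{Multicolored Clique}, which is W[1]-hard parameterized by the number $p\ge2$ of colors~\cite{FHRV09}. The input is a graph whose vertices are split into $p$ color classes, each numbered $1,\dots,\nu$. The question is whether there is a clique with one vertex of every color.

\paragraph{Hubs, selectors and options.}
For every ordered pair $(a,b)$ of distinct colors there are two \emph{hubs} $H^+_{ab}$ and $H^-_{ab}$. There is one \emph{selector} for every color and one for every unordered pair of colors. Let $q=2p(p-1)$ be the number of hubs, let $t=p+\binom p2$ be the number of selectors, and put $k=q+t$. Every selector has \emph{options}, and an option puts positive loads on some hubs.
\begin{itemize}
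\item The options of color $a$ are its vertices. Vertex $v$ puts load $v$ on $H^+_{ab}$ and load $\nu+1-v$ on $H^-_{ab}$, for every $b\ne a$.
\item The options of the pair $\{a,b\}$ are the edges between these colors. An edge whose end of color $a$ is $u$ puts load $\nu+1-u$ on $H^+_{ab}$ and load $u$ on $H^-_{ab}$. Its other end determines its loads on $H^+_{ba}$ and $H^-_{ba}$ in the same way.
\end{itemize}
A choice of one option per selector puts total load $\nu+1$ on every hub if and only if the chosen edges join the chosen vertices, that is, if and only if it describes a multicolored clique. All options of a selector $s$ have the same total load $T_s\ge\nu+1$, and $\sum_sT_s=q(\nu+1)$. Every single load is at most $\nu$.

\paragraph{The lines.}
Let $U$ be $k+1+q(\nu+1)$ plus the sum of all loads of all options. Place the hubs at $(1,0),\dots,(q,0)$ and number the selectors $1,\dots,t$. The \emph{track} of selector $s$ is the horizontal line at height $s$, and we include it $U-T_s$ times.

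Every option of $s$ gets a point on the track of $s$, its \emph{apex}. We join the apex to each hub on which the option puts a load, and include this line with multiplicity equal to the load. Call the lines of one option a \emph{star}. Then we add further stars, each consisting of a single line of multiplicity one from a hub to an apex on the first track, until every hub has exactly $U+\nu+1$ lines, counted with multiplicity. Every hub gets more than $k$ of these padding lines. The total number of lines is
\[
q(U+\nu+1)+\sum_s(U-T_s)=kU .
\]

We place the apices one after another. Each new star must avoid all points in which a line of an earlier star meets a track. Every pair of such a point and a hub excludes one position of the new apex. So we can give each apex a polynomially bounded integer abscissa, and the construction takes polynomial time. Lines of different stars are then distinct. Moreover, two distinct lines of one star meet only in its apex. This gives the following property:
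\begin{quote}
$(*)$\quad The star lines through a point of a track all belong to one star. Unless the point is the apex of this star, they are copies of a single line.
\end{quote}

\paragraph{Correctness.}
Given a multicolored clique, put centers at the hubs and at the apices of the $t$ corresponding options. The center at an apex serves all copies of its track and all lines of its star, which makes $U$ lines. Each hub serves the rest of its lines, which again makes $U$. The cost is zero.

Conversely, consider a balanced clustering of cost zero. More than $k$ distinct lines pass through each hub, and any other point lies on at most one of them. So every hub is a center. The $t$ tracks are disjoint and contain no hub, so the other $t$ centers lie one on each track. The center on track $s$ serves $U$ lines, of which at most $U-T_s$ are tracks. Hence it serves at least $T_s>\nu$ star lines. By $(*)$, it is the apex of an option of $s$, and it serves all $T_s$ lines of this option.

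No star line passes through two hubs. So the cluster of a hub consists of its $U+\nu+1$ lines, except those served from the tracks. This cluster has size $U$. Thus the chosen options put load exactly $\nu+1$ on every hub, and they describe a multicolored clique.

Finally, an approximation algorithm with any finite factor returns a clustering of cost zero whenever one exists.
\end{proof}

\section{Concluding Remarks}

For $k\ge3$, $\Delta\ge1$ and small $\epsilon$, we have found the logarithm of the optimal list size for $\Delta$-points up to a factor $\Oh(\log(k/\epsilon))$. We have also seen that the list approach cannot be extended from axis-parallel subspaces to arbitrary lines. Several questions remain.

The first is to close the logarithmic gap and to settle the case $k=2$. Our main gadget needs two clusters to absorb the unused copies and a third one to act as a probe. It is therefore possible that with two clusters, the contributions of $\Delta$ and $1/\epsilon$ to the exponent only add up.

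Theorem~\ref{th:lower} concerns lists that work for all constraints at once. Is there one natural constraint for which an exponent of order $\Lambda$ is necessary for every algorithm, under a standard complexity assumption?

Our upper bound relies on the fact that the $k$-means cost splits over the coordinates. We do not know the optimal list size for $k$-median of $\Delta$-points.

Lastly, the reduction for Theorem~\ref{th:lines} uses exact cluster sizes. It leaves open whether lines admit an efficient approximation scheme when the capacities may be exceeded by a factor $1+\epsilon$.

\end{document}
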